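# DATA SPECTROSCOPY WITHOUT EIGENVECTORS: ONE KERNEL SPECTRUM DETERMINES ALMOST EVERY GAUSSIAN MIXTURE

Claude

*Autonomous unpublished manuscript*

This paper asks how much of a distribution can be read from the eigenvalues of its Gaussian convolution operator. Existing theory relates these eigenvalues to mixture components only approximately, and only under separation. We prove exact results that need no separation. In every dimension and at any single bandwidth, the eigenvalues determine almost every Gaussian mixture up to a rigid motion, among all Gaussian mixtures with no more components. As a consequence, the eigenvalues of one kernel matrix estimate the number of components consistently, and the weights, means and covariances at rate $n^{-1/2}$. We also treat components of arbitrary shape. A compactly supported distribution with an arbitrarily faint Gaussian background in general position is determined, among distributions of that form, by its spectra over any interval of bandwidths. The proofs replace perturbation bounds by an exact splitting of the traces, obtained from the Ax–Schanuel theorem and from monodromy.

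**1. Introduction.** Many methods for clustering a sample $x_1,\dots,x_n\in\mathbb R^d$ from a distribution $P$ begin with the matrix $(K_n)_{ij}=K(x_i,x_j)/n$, where $K(x,y)=e^{-\|x-y\|^2/(2\omega^2)}$. Its population version is the convolution operator

$$(1.1)\qquad \mathcal K_Pf(x)=\int K(x,y)f(y)\,dP(y).$$

Williams and Seeger [22] studied how the spectrum of $\mathcal K_P$ depends on $P$. Shi, Belkin and Yu [18, 19] proposed to learn $P$ from the spectral data, and called this program *data spectroscopy*.

For a well-separated mixture $P=\sum_g\pi_gP_g$, they observed that the top eigenvalues of $\mathcal K_P$ are close to the weighted eigenvalues $\pi_g\lambda_j(P_g)$ of the components. These sequences interleave, so eigenvectors are used to decide which eigenvalue belongs to which component. Related analyses were given by Schiebinger, Wainwright and Yu [17] and by Gaidashev, Pihlström and Ryner [9]. Such perturbation arguments lose their force when the components overlap, and they leave open whether the spectrum identifies the mixture at all. Moments do identify Gaussian mixtures without separation (Belkin and Sinha [4], Moitra and Valiant [15]). But moments are tensors computed from coordinates, whereas the spectrum is one unlabeled list of numbers.

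The question is a statistical form of Kac's problem of hearing the shape of a drum [11]. Versions for distance matrices and graphons are discussed by Vershik, Veprev and Zatitskii [20] and by Backhausz, Kuehn and van der Niet [3]. For Schrödinger operators, a whole semiclassical family of spectra has been used to recover one-dimensional potentials (Colin de Verdière [6]), radial potentials (Datchev, Hezari and Ventura [7]), special perturbations of the harmonic oscillator (Guillemin, Uribe and Wang [10]) and generic analytic planar potentials (Wei [21]). We know of no earlier result that recovers even a two-component Gaussian mixture from the eigenvalues of (1.1).

Our main result is that a single spectrum determines almost every Gaussian mixture. Each trace $\operatorname{tr}\mathcal K_P^k$ is a finite sum of terms $D^{-1/2}e^{-R}$, with $D$ and $R$ rational in the parameters. If uniqueness failed on a set of positive measure, these sums would satisfy analytic identities. A transcendence theorem of Ax [2] splits each identity into pieces, and one piece consists exactly of the weighted spectra of the components. Thus the approximation of [19] becomes an exact step of the proof, however much the components overlap.

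The strategy of turning generic nonuniqueness into an analytic identity follows Wolpert's work on Riemann surfaces [23]. Améndola, Drton and Sturmfels [1] used transcendence theory for a different question about Gaussian mixtures.

Section 2 fixes notation. Section 3 states the uniqueness theorems, including one for components of arbitrary shape. Section 4 gives an estimator based on the eigenvalues of $K_n$, and Section 5 discusses limitations. Appendix A contains examples, and Appendix B contains the longer proofs.

## 2. Notation and mathematical preliminaries.

2.1. *The convolution operator and its traces.* Put $t=\omega^{-2}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$. For a finite measure $\nu$, define

$$C_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad\text{so that}\qquad\langle f,C_\nu g\rangle_{\mathcal H}=\int fg\,d\nu .$$

The operators $C_P$ and $\mathcal K_P$ have the same nonzero eigenvalues. We list them with multiplicity as $\Lambda(P)=(\lambda_0\ge\lambda_1\ge\cdots)$, padded with zeros if necessary. They sum to one. For $k\ge2$,

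$$(2.1)\qquad \tau_k(P):=\sum_j\lambda_j^k=E\exp\Big(-\frac t2\sum_{i=1}^k\|X_i-X_{i+1}\|^2\Big),$$

where $X_1,\dots,X_k$ are i.i.d. from $P$ and $X_{k+1}=X_1$.

Two distributions are *congruent* if an isometry of $\mathbb R^d$, which we call a rigid motion, carries one to the other. Congruent distributions have the same spectrum, so recovery up to congruence is the most one can ask for.

LEMMA 1. *Let $x_j$ be distinct positive numbers, finite in number or tending to zero, and suppose $\sum|a_j|x_j^{k_0}<\infty$. If $\sum a_jx_j^k=0$ for infinitely many integers $k\ge k_0$, then every $a_j$ is zero.*

PROOF. Otherwise divide by the $k$th power of the largest $x_j$ with $a_j\neq0$, and let $k\to\infty$. □

In particular, two spectra agree if and only if their traces (2.1) agree.

2.2. *Gaussian components.* Let $N=N(0,\operatorname{diag}(s_1,\dots,s_d))$. Define $\rho_\alpha\in(0,1)$ and $\kappa_\alpha$ by

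$$\rho_\alpha+\rho_\alpha^{-1}=2+\frac1{ts_\alpha},\qquad \kappa_\alpha=\frac{(1+4ts_\alpha)^{1/4}}{\sqrt{2s_\alpha}}.$$

By Zhu et al. [25] and Proposition 1 of [19], the eigenvalues and eigenfunctions of $\mathcal K_N$ are

$$(2.2)\qquad \lambda_{\mathbf m}=\prod_\alpha(1-\rho_\alpha)\rho_\alpha^{m_\alpha},\qquad \phi_{\mathbf m}(x)\propto\prod_\alpha e^{x_\alpha^2/(4s_\alpha)}h_{m_\alpha}(\kappa_\alpha x_\alpha).$$

Here $\mathbf m\in\mathbb N^d$, $\mathbb N=\{0,1,\dots\}$, and $h_m(y)=H_m(y)e^{-y^2/2}$ is the Hermite function.

2.3. *Gaussian mixtures.* Write $P_\theta=\sum_{g=1}^G\pi_gN_g$, where $N_g=N(\mu_g,\Sigma_g)$, the weights are positive and the covariances are positive definite. For a word $w\in\{1,\dots,G\}^k$, put

$$\pi_w=\prod_i\pi_{w_i},\qquad m_w=(\mu_{w_i})_i,\qquad S_w=\operatorname{diag}(\Sigma_{w_i})_i .$$

Let $L$ be the matrix of the cyclic quadratic form $\sum_i\|x_i-x_{i+1}\|^2$ on $\mathbb R^{kd}$. Gaussian integration in (2.1) gives

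$$(2.3)\qquad \tau_k(P_\theta)=\sum_w\pi_wF_w,\qquad F_w=D_w^{-1/2}e^{-R_w},$$

$$D_w=\det(I+tS_wL),\qquad R_w=\tfrac t2\,m_w^{T}L(I+tS_wL)^{-1}m_w .$$

Both $D_w$ and $R_w$ are invariant under rigid motions, and neither involves the weights.

Let $\mathcal M_G$ be the set of parameters with $\mu_1=0$ and $\Sigma_1$ diagonal. It is a convex open subset of an affine space. We allow repeated components, so every mixture with at most $G$ components is congruent to some $P_\theta$ with $\theta\in\mathcal M_G$. The action of rigid motions is a smooth surjection from $\{\text{rigid motions}\}\times\mathcal M_G$ onto the full parameter space, which has the same dimension. Hence a congruence-invariant property that holds almost everywhere on $\mathcal M_G$ holds for almost every mixture.

Call $\theta$ *regular* if each $\Sigma_a$ has distinct eigenvalues and, for $g\ne a$, the vector $\mu_g-\mu_a$ is orthogonal to no eigenvector of $\Sigma_a$. Regular points form an open set with null complement. Let $[\theta]\subset\mathcal M_G$ be the set of parameters whose mixtures are congruent to $P_\theta$. Gaussian mixtures are identifiable (Yakowitz and Spragins [24]), so $[\theta]$ is finite for regular $\theta$. Congruence is a closed relation, because the orthogonal group is compact and the means control the translation.

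## 3. What the spectrum of $\mathcal K_P$ determines.

3.1. *Gaussian mixtures at one bandwidth.* Our main result is the following.

THEOREM 1 (One spectrum determines the mixture). *Fix $d\ge1$, $G\ge1$ and $\omega>0$. Lebesgue-almost every $\theta\in\mathcal M_G$ is regular and has the following properties.*

1. *Every Gaussian mixture $P'$ with at most $G$ components and $\Lambda(P')=\Lambda(P_\theta)$ is congruent to $P_\theta$.*
2. *For each compact $\mathcal C\subset\mathcal M_G$ there is a constant $C$ such that*
$$\operatorname{dist}(\theta',[\theta])\le C\,\|\Lambda(P_{\theta'})-\Lambda(P_\theta)\|_2\qquad\text{for all }\theta'\in\mathcal C .$$

We call a mixture *generic* at bandwidth $\omega$ if it is congruent to such a $P_\theta$. No genericity is asked of the competitor $P'$. Applying part 1 to the larger of two generic mixtures shows that the spectrum is a complete invariant of generic mixtures, with $G$ unknown. It therefore determines all their congruence-invariant clustering information, such as the Bayes error and the number of modes.

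The theorem is deduced from a statement about analytic families.

PROPOSITION 1 (Rigidity of isospectral maps). *Let $U\subset\mathcal M_G$ be nonempty and open. Let $\Phi$ be a real-analytic diffeomorphism from $U$ onto an open subset of $\mathcal M_G$, with $\Lambda(P_{\Phi(\theta)})=\Lambda(P_\theta)$ on $U$. Then $\Phi(\theta)\in[\theta]$ on a nonempty open subset of $U$.*

The next lemma takes the place of a separation condition. For a connected open set $U$, let $\mathbb M$ be the field of fractions of the complex-valued real-analytic functions on $U$. We use the following case of Theorem 3 of Ax [2]: if $n\ge1$ and the analytic functions $f_1,\dots,f_n$ are linearly independent over $\mathbb Q$ modulo constants, then

$$(3.1)\qquad \operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+1 .$$

LEMMA 2 (Splitting of exponential sums). *Let $\mathbb C\subset E\subset\mathbb M$ be a field of finite transcendence degree $M$ over $\mathbb C$. Let $A$ be the space of analytic functions in $E$. There is a finite-dimensional complex space $W$, with $\mathbb C\subset W\subset A$, having the following property. Whenever a finite sum $\sum c_je^{f_j}$ with $c_j\in E$ and $f_j\in A$ vanishes, so does its subsum over the $f_j$ in any one coset of $W$. If $M=1$, one may take $W=\mathbb C$.*

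The point is that one space $W$ serves for all such identities, and hence for all $k$ in (2.3). The maximality argument below is standard in the theory of exponential fields; see Kirby [13].

PROOF. Consider rational subspaces $\mathbb C\subset\mathcal V\subset A$ with $n(\mathcal V)=\dim_{\mathbb Q}\mathcal V/\mathbb C$ finite. Put

$$E_{\mathcal V}=E(e^f:f\in\mathcal V),\qquad \Delta(\mathcal V)=n(\mathcal V)-\operatorname{trdeg}_E E_{\mathcal V}.$$

We have $\Delta(\mathbb C)=0$, and (3.1) gives $\Delta(\mathcal V)\le M-1$ for $\mathcal V\ne\mathbb C$. Choose $\mathcal V$ maximizing $\Delta$, with $\mathcal V=\mathbb C$ if $M=1$.

Suppose $g_1,\dots,g_r\in A$ are rationally independent modulo $\mathcal V$, and let $\mathcal V'=\mathcal V+\sum\mathbb Qg_i$. By maximality, $E_{\mathcal V'}$ has transcendence degree at least $r$ over $E_{\mathcal V}$. It is algebraic over $E_{\mathcal V}(e^{g_1},\dots,e^{g_r})$, so the $e^{g_i}$ are algebraically independent over $E_{\mathcal V}$.

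Given a vanishing sum, let the $g_i$ represent a $\mathbb Z$-basis of the group generated by the $f_j$ in $A/\mathcal V$. The sum is a Laurent polynomial in the $e^{g_i}$ over $E_{\mathcal V}$, with one monomial for each coset of $\mathcal V$. Each coefficient must vanish. Take $W$ to be the complex span of $\mathcal V$. □

Proposition 1 and Theorem 1 are proved in Appendix B.

3.2. *Gaussian mixtures over a range of bandwidths.* When the bandwidth may vary, the weighted component spectra are determined for every mixture with distinct means.

THEOREM 2 (Exact mixture property). *Let $P$ be a finite Gaussian mixture with distinct means, and let $P'$ be any finite Gaussian mixture. Suppose their spectra agree for all $\omega$ in an open interval. Then they have the same number of distinct components and the same weights. They also have the same multiset $\{\pi_g\lambda_j(N_g)\}_{g,j}$ at every bandwidth.*

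The proof is in Appendix B. Combined with Theorem 1, it removes the restriction on the competitor.

COROLLARY 1. *A mixture that is generic at $\omega_0$ is determined up to congruence, among all finite Gaussian mixtures, by its spectra on any open interval containing $\omega_0$.*

3.3. *Components of arbitrary shape.* Spectral methods are valued because they do not assume a parametric shape for the clusters. We therefore also consider

$$(3.2)\qquad P=\eta N(\mu,\Sigma)+(1-\eta)Q,$$

where $0<\eta<1$, $\Sigma$ is positive definite and $Q$ is a compactly supported distribution. A *principal hyperplane* is a hyperplane through $\mu$ orthogonal to an eigenvector of $\Sigma$.

THEOREM 3 (Uniqueness with a Gaussian background). *Let $P$ have the form (3.2). Assume that $\Sigma$ has distinct eigenvalues and that $Q$ gives no mass to the $d$ principal hyperplanes. Let $P'$ be any distribution of the form (3.2), with its own $\eta',\mu',\Sigma',Q'$. If the spectra of $P$ and $P'$ agree for all $\omega$ in an open interval, then $P$ and $P'$ are congruent.*

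The proof is in Appendix B. The measure $Q$ may have overlapping components, lie on curves or have atoms, and $\eta$ may be arbitrarily small. For fixed $Q$ and $\Sigma$, the hyperplane condition holds for almost every $\mu$. So the distributions covered are dense, in total variation, among all distributions on $\mathbb R^d$. Example 3 in Appendix A shows that neither the background nor the hyperplane condition can be dropped.

## 4. An eigenvalue matching algorithm.

Theorem 1 suggests fitting the smallest mixture whose spectrum matches the observed one.

*Input*: The ordered eigenvalues $\hat\Lambda$ of $K_n$, padded with zeros.

*Parameters*: The dimension $d$, the bandwidth $\omega$ and nonempty compact sets $\mathcal C_G\subset\mathcal M_G$ for $G\ge1$.

*Output*: A number of components $\hat G$ and a parameter $\hat\theta$.

STEP 1. For $G\le n$, compute $e_G=\min_{\theta\in\mathcal C_G}\|\Lambda(P_\theta)-\hat\Lambda\|_2$.

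STEP 2. Let $\hat G$ be the smallest $G$ with $e_G\le n^{-1/4}$, or $1$ if there is none.

STEP 3. Let $\hat\theta$ attain $e_{\hat G}$.

THEOREM 4 (Estimation from eigenvalues). *Let the data be i.i.d. from a generic $G$-component mixture $P$ congruent to $P_\theta$, with $\theta\in\mathcal C_G$. Then $\hat G=G$ with probability tending to one, and on that event $\operatorname{dist}(\hat\theta,[\theta])=O_P(n^{-1/2})$.*

PROOF. The Hoffman–Wielandt inequality for operators (Kato [12]) gives $\|\Lambda(P')-\Lambda(P'')\|_2\le\|C_{P'}-C_{P''}\|_{\rm HS}$. In particular, $\Lambda$ is continuous in the parameters.

The list $\hat\Lambda$ is the spectrum of the empirical measure, and $\|K_x\otimes K_x\|_{\rm HS}=1$. Hence $E\|\hat\Lambda-\Lambda(P)\|_2^2\le1/n$. This is the argument of Rosasco, Belkin and De Vito [16]; see also Koltchinskii and Giné [14]. It follows that $e_G=O_P(n^{-1/2})$.

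For $G'<G$, part 1 of Theorem 1 and compactness show that $e_{G'}$ converges in probability to a positive number. So $\hat G=G$ with probability tending to one. On that event $\|\Lambda(P_{\hat\theta})-\Lambda(P)\|_2\le2\|\hat\Lambda-\Lambda(P)\|_2$, and part 2 applies. □

**5. Conclusions and discussion.** For Gaussian mixtures, the premise of data spectroscopy holds in a strong form. Generic identification needs neither separation nor eigenvectors, and any fixed bandwidth will do. With a Gaussian background and a range of bandwidths, identification extends to components of arbitrary shape.

The results have limits. The null set in Theorem 1 is not explicit, and we do not know whether any two noncongruent Gaussian mixtures share a spectrum. At a single bandwidth we have not excluded a nongeneric competitor with more than $G$ components. The constants in Theorems 1 and 4 depend on the mixture, and we make no claim of computational efficiency. Finally, we do not know whether every distribution with a density is determined by its spectra at all bandwidths.

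## APPENDIX A

The following examples show how spectral uniqueness fails outside the settings of Section 3.

EXAMPLE 1 (Zero covariances). Take two atoms with weights $p$ and $1-p$ at distance $b$. The two eigenvalues have sum $1$ and product $p(1-p)(1-e^{-tb^2})$. Thus whole curves of pairs $(p,b)$ are isospectral at a given bandwidth, and Theorem 1 is false for point masses.

EXAMPLE 2 (Infinite separation). A univariate Gaussian has eigenvalues $(1-\rho)\rho^j$. Take two Gaussians whose ratio in (2.2) is $\rho^2$, with weights $1/(1+\rho)$ and $\rho/(1+\rho)$. Their weighted eigenvalues are $(1-\rho)\rho^{2j}$ and $(1-\rho)\rho^{2j+1}$. As the means move apart, the spectrum of this mixture tends to that of the single Gaussian. So in the limit of perfect separation, the eigenvalues need not even determine the number of components.

EXAMPLE 3 (Isospectral at every bandwidth). We use the parity construction of Cai, Fürer and Immerman [5]. Index the coordinates of $\mathbb R^6$ by the edges of the complete graph on four vertices, and let $E_i$ be the set of three edges at vertex $i$. Let $A_i^{\pm}$ consist of the four points that vanish off $E_i$ and whose entries on $E_i$ are signs with product $\pm1$. Let $Q$ be uniform on $A_1^+\cup A_2^+\cup A_3^+\cup A_4^+$, and obtain $Q'$ by replacing $A_1^+$ with $A_1^-$.

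Two support points are at distance $2$ exactly when they belong to different vertices and agree on the common edge. Four points at mutual distance $2$ therefore give a signing of the six edges. This is possible for $Q$. It is impossible for $Q'$, since the four vertex products must multiply to $1$. So $Q$ and $Q'$ are not congruent.

Let $N$ be any centered Gaussian with diagonal covariance, and write $C_Q$ and $C_{Q'}$ in the eigenbasis of $C_N$. Call the set of odd coordinates of $\mathbf m$ its parity. Entries between equal parities agree for the two operators. Entries between different parities vanish unless the two parities partition some $E_i$, and replacing $Q$ by $Q'$ negates exactly those with $i=1$.

Let $J$ be diagonal, equal to $-1$ on the parities that are subsets of $E_1$ with at least two elements, and to $1$ elsewhere. Then $C_{Q'}=JC_QJ$ and $C_N=JC_NJ$. Hence $\eta N+(1-\eta)Q$ and $\eta N+(1-\eta)Q'$ are isospectral for every $\omega$ and every $0\le\eta<1$, although their atomic parts are not congruent.

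## APPENDIX B

PROOF OF PROPOSITION 1. Primes denote quantities evaluated at $\theta'=\Phi(\theta)$, regarded as functions of $\theta$. Shrink $U$ to the product of a ball of weights and a ball of the other parameters. We may assume that $\theta$ and $\theta'$ are regular on $U$, and that all their covariances have analytic eigenvalues and orthonormal eigenvectors.

Apply Lemma 2 to the algebraic closure of $\mathbb C(\theta,\theta')$ in $\mathbb M$. By (2.3), for every $k\ge2$ and every coset $\mathcal X$ of $W$,

$$(\mathrm B.1)\qquad \sum_{|w|=k,\ R_w\in\mathcal X}\pi_wF_w=\sum_{|w|=k,\ R'_w\in\mathcal X}\pi'_wF'_w\qquad\text{on }U.$$

*Step 1: isolating the components.* A constant word has $R_w=0$. We claim that, for all large primes $k$, no other word of length $k$ has $R_w\in W$.

The functions $R_w$ that lie in $W$ span a finite-dimensional space. Linear relations among them on $U$ persist on $\mathcal M_G$ by analyticity. Restrict them to the curve on which the means are fixed and distinct and all $\Sigma_g=sI$, $s>0$. They become rational functions of $s$ with only finitely many poles in total. On this curve, diagonalizing $L$ gives

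$$R_w=\frac t2\sum_{j=1}^{k-1}\frac{\ell_j\|\hat m_w(j)\|^2}{1+ts\ell_j},\qquad \ell_j=2-2\cos\frac{2\pi j}k,$$

where $\hat m_w$ is the unitary discrete Fourier transform of $(\mu_{w_i})_i$. If $w$ is not constant, some numerator is positive, so $R_w$ has a pole at some $s=-1/(t\ell_j)$. Distinct primes give disjoint sets of numbers $\ell_j$. This proves the claim.

The same claim holds for $R'_w$, because $\Phi(U)$ is open. Taking $\mathcal X=W$ in (B.1) now gives

$$\sum_g\pi_g^k\,\tau_k(N_g)=\sum_g(\pi'_g)^k\,\tau_k(N'_g)$$

for all large primes $k$. Let $\rho_g=(\rho_{g\alpha})_\alpha$ be the ratios in (2.2) for $N_g$, and put $c_g=\pi_g\prod_\alpha(1-\rho_{g\alpha})$. By Lemma 1, the multiset

$$X=\{c_g\rho_g^{\mathbf m}:1\le g\le G,\ \mathbf m\in\mathbb N^d\}$$

is the same for $\theta$ and $\theta'$.

*Step 2: weights and principal variances.* Call $\theta$ *nonresonant* if the numbers $\rho_{g\alpha}$, together with $c_g/c_1$ for $g\ge2$, are multiplicatively independent. These numbers can be varied independently, so $\theta$ and $\theta'$ are both nonresonant for almost every $\theta\in U$.

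At such a point, write $x\preceq y$ for $x,y\in X$ if $x(y/x)^j\in X$ for all $j\in\mathbb N$. By independence, $c_g\rho_g^{\mathbf m}\preceq c_h\rho_h^{\mathbf n}$ holds exactly when $g=h$ and $\mathbf m\le\mathbf n$ coordinatewise. The minimal elements are the $c_g$, and the immediate successors of $c_g$ are the $c_g\rho_{g\alpha}$. Thus $X$ determines the weight and the covariance eigenvalues of each component, up to a permutation of the components.

One permutation works on a set of positive measure, and hence on all of $U$ by analyticity. Relabel the primed components accordingly. Then $\pi'_g=\pi_g$, and $\Sigma'_g$ has the same eigenvalues as $\Sigma_g$. Next move the primed mixture by a rigid motion, analytic in $\theta$, so that $N'_1=N_1$. This motion does not change $R'_w$ or $F'_w$. If $G=1$ we are done, so assume $G\ge2$.

*Step 3: words with one exceptional letter.* Fix $a\ne g$. Use coordinates in which $N_a=N(0,\operatorname{diag}(s_\alpha))$ and $N_g=N(u,B)$, and write $\rho=\rho_a$. For the word $w=ga^{k-1}$, fix the variable $x$ with law $N_g$ and integrate out the others.

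In one coordinate, the form $\sum_{i=1}^{k-1}x_i^2/s+t\sum_{i=0}^{k-1}(x_i-x_{i+1})^2$, subject to $x_0=x_k=x$, is minimized at

$$x_i=x\,\frac{\rho^i+\rho^{k-i}}{1+\rho^k}.$$

The minimum is $2tx(x-x_1)$. The integral is therefore $\gamma_k\exp(-x^TY(\rho^k)x/2)$, where $\gamma_k>0$ depends only on $k$, $t$ and the $s_\alpha$, where $\rho^k=(\rho_\alpha^k)_\alpha$, and where

$$Y(z)=\operatorname{diag}\Big(\frac{2t(1-\rho_\alpha)(1-z_\alpha/\rho_\alpha)}{1+z_\alpha}\Big).$$

Integrating over $x$ gives

$$(\mathrm B.2)\qquad F_w=\gamma_k\det(I+BY(\rho^k))^{-1/2}e^{-R_w},\qquad R_w=\psi_{ag}(\rho^k),$$

$$\psi_{ag}(z)=\tfrac12u^TY(z)(I+BY(z))^{-1}u .$$

The function $\psi_{ag}$ is rational. It has no pole at $z=0$ or $z=\rho$, and $\psi_{ag}(\rho)=0$. Near $z=\rho$, the diagonal entries $y_\alpha$ of $Y$ are local coordinates, and

$$(\mathrm B.3)\qquad 2\psi_{ag}=\sum_\alpha y_\alpha u_\alpha^2-\sum_{\alpha,\beta}y_\alpha y_\beta\,u_\alpha B_{\alpha\beta}u_\beta+O(\|y\|^3).$$

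By regularity, no $u_\alpha$ is zero. Given $\rho$, the function $\psi_{ag}$ therefore determines $(u,B)$ up to replacement by $(\epsilon u,\epsilon B\epsilon)$, with $\epsilon$ a diagonal sign matrix. The same formulas hold for the primed mixture, with the same $\gamma_k$, $\rho$ and $Y$.

*Step 4: the primed components do not depend on the weights.* Let $\delta$ be a constant directional derivative in the weights. All terms in (B.1) are positive, so each $R'_w$ lies in $R_v+W$ for some word $v$. Since $\delta R_v=0$, every $\delta R'_w$ lies in the finite-dimensional space $\delta W$.

Take $a=1$ and $w=g1^{k-1}$. Expand the rational function $\delta\psi'_{1g}$ at $z=0$ as $\sum_{\mathbf m}b_{\mathbf m}(\theta)z^{\mathbf m}$. Since $\delta\rho=0$, for each $\theta$ and all large $k$ we have

$$(\mathrm B.4)\qquad \delta R'_w(\theta)=\sum_{\mathbf m}b_{\mathbf m}(\theta)\big(\rho(\theta)^{\mathbf m}\big)^k .$$

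Choose points $\theta_1,\dots,\theta_q$ whose evaluation functionals span the dual of $\delta W$. Suppose $b_{\mathbf m}\not\equiv0$ for some $\mathbf m\ne0$. The function $\rho^{\mathbf m}$ is analytic and nonconstant. Hence there is a nonresonant $\theta$ with $b_{\mathbf m}(\theta)\ne0$ for which $\rho(\theta)^{\mathbf m}$ differs from all of the countably many numbers $\rho(\theta_j)^{\mathbf n}$.

There are constants $\beta_j$ with $f(\theta)=\sum_j\beta_jf(\theta_j)$ for every $f\in\delta W$. Substituting (B.4) gives an exponential sum in $k$ that vanishes for all large $k$. In it, the base $\rho(\theta)^{\mathbf m}$ has coefficient $b_{\mathbf m}(\theta)\ne0$. This contradicts Lemma 1.

Thus $\delta\psi'_{1g}$ is constant in $z$. It vanishes at $z=\rho$, so it is zero. By (B.3), changing the weights can alter $(\mu'_g,\Sigma'_g)$ only by a sign matrix. By continuity, it does not alter them at all.

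*Step 5: assembling the mixture.* Fix the parameters other than the weights. The identity $\sum_w\pi_w(F_w-F'_w)=0$ is now a homogeneous polynomial identity in the weights, valid on an open subset of the simplex. So all its coefficients vanish. The coefficient of $\pi_a^{k-1}\pi_g$ gives

$$F_{ga^{k-1}}=F'_{ga^{k-1}}\qquad\text{for all }a\ne g,\ k\ge2 .$$

Let $\theta$ be nonresonant. By (B.2) and Lemma 1, the function $\det(I+BY(z))^{-1/2}e^{-\psi_{ag}(z)}$ and its primed version have the same Taylor series at $0$. So $\exp(2\psi_{ag}-2\psi'_{ag})$ is rational, which forces the rational function $\psi_{ag}-\psi'_{ag}$ to be constant. Evaluating at $z=\rho_a$ gives $\psi_{ag}=\psi'_{ag}$.

For $a=1$, (B.3) yields sign matrices $\epsilon_g$ with $\mu'_g=\epsilon_g\mu_g$ and $\Sigma'_g=\epsilon_g\Sigma_g\epsilon_g$. For distinct $g,h\ge2$, it yields $\|\mu'_g-\mu'_h\|=\|\mu_g-\mu_h\|$. This says that $\sum_\alpha\mu_{g\alpha}\mu_{h\alpha}=0$, where the sum runs over the coordinates in which $\epsilon_g$ and $\epsilon_h$ differ.

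For almost every $\theta$, no such nonempty sum vanishes. Then all the $\epsilon_g$ equal one matrix $\epsilon$, which fixes $N_1$ and carries $P_\theta$ to the primed mixture. So the mixtures are congruent almost everywhere on $U$, and hence everywhere on $U$, because congruence is closed. □

PROOF OF THEOREM 1. Let $p=\dim\mathcal M_G$, and regard the $\tau_k$ as analytic functions on $\mathcal M_G$.

*The differentials $d\tau_k$ have rank $p$ almost everywhere.* Suppose their maximal rank is $r<p$. Near a point of maximal rank, choose analytic coordinates $y_1,\dots,y_p$ on a cube, with the first $r$ coordinates among the $\tau_k$. Then every $\tau_k$ is independent of $y_p$. Translation of $y_p$ by a small number $b$ is therefore an isospectral diffeomorphism $\Phi_b$ on a smaller cube.

By Proposition 1, $\Phi_b(\theta)\in[\theta]$ on a nonempty open set $U_b$. Each $U_b$ meets a fixed countable dense set of regular points, and there are uncountably many $b$. So some regular $\theta$ lies in infinitely many $U_b$. This contradicts the finiteness of $[\theta]$.

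Hence some $p\times p$ Jacobian of the $\tau_k$ is a nonzero analytic function. The set $\mathcal O$ of regular points of rank $p$ is therefore open, with null complement.

*Part 1.* Let $Z\subset\mathcal O\times\mathcal M_G$ be the set of isospectral, noncongruent pairs. Within the open set of noncongruent pairs, $Z$ is the common zero set of the functions $\tau_k(\theta)-\tau_k(\theta')$.

Such a set is a countable union of analytic submanifolds, by induction on dimension. Indeed, on a connected chart either all the functions vanish, or one of them, $f$, does not vanish identically. In the second case the zeros of $f$ lie in the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$, to which we restrict.

Suppose the projection of $Z$ to $\mathcal O$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It then has a local analytic section $\theta\mapsto(\theta,\Phi(\theta))\in Z$.

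We have $\tau_k\circ\Phi=\tau_k$, and the $d\tau_k$ have rank $p$ on $\mathcal O$. So $d\Phi$ is invertible, and $\Phi$ is a local diffeomorphism. Proposition 1 now produces a congruent pair in $Z$, a contradiction. Thus part 1 holds for almost every $\theta\in\mathcal O$.

*Part 2.* Fix such a $\theta$. Relabeling the components and diagonalizing the first one gives a local analytic diffeomorphism from $\theta$ to any other point of $[\theta]$, and it preserves every $\tau_k$. Hence $[\theta]\subset\mathcal O$. Near each point of this finite set, some $p$ of the $\tau_k$ form a coordinate system.

Because eigenvalues are nonnegative and sum to one,

$$|\tau_k(\theta')-\tau_k(\theta)|\le2k\,\|\Lambda(P_{\theta'})-\Lambda(P_\theta)\|_2\qquad(k\ge2).$$

This proves the required bound on an open neighborhood of $[\theta]$. On the rest of $\mathcal C$, the spectral distance is continuous, by the Hoffman–Wielandt inequality, and positive, by part 1. So it is bounded below there. □

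PROOF OF THEOREM 2. Regard (2.3) as a function of $t$. Apply Lemma 2 to the algebraic closure of $\mathbb C(t)$ in $\mathbb M$, so that $W=\mathbb C$. We have $R_w(0)=0$, and the derivative of $R_w$ at $0$ is $\frac12\sum_i\|\mu_{w_i}-\mu_{w_{i+1}}\|^2$. So $R_w$ is constant exactly when all the means along $w$ coincide.

Write $P'=\sum_jq_jP'_j$, where each probability distribution $P'_j$ collects the components with one common mean. Lemma 2 and analytic continuation give

$$(\mathrm B.5)\qquad \sum_g\pi_g^k\tau_k(N_g)=\sum_jq_j^k\tau_k(P'_j)\qquad(k\ge2,\ t\ge0).$$

For a centered random vector $X$ with covariance $S$ and $v=\operatorname{Var}\|X\|^2$, differentiating (2.1) twice gives

$$\frac{d^2\tau_k}{dt^2}\Big|_{t=0}=k^2(\operatorname{tr}S)^2+k(v+\operatorname{tr}S^2)+2\cdot\mathbf 1_{\{k=2\}}\operatorname{tr}S^2 .$$

The sequences $k^2q^k$ and $kq^k$, for $q>0$, together with $\mathbf 1_{\{k=2\}}$, are linearly independent on $k\ge2$. So the two sides of (B.5) have the same values of $\sum q^2(v+\operatorname{tr}S^2)$ and of $\sum q^2\operatorname{tr}S^2$, where $q$ runs over their weights. A Gaussian has $v=2\operatorname{tr}S^2$. Hence

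$$\sum_jq_j^2(v_j-2\operatorname{tr}S_j^2)=0 .$$

For a centered Gaussian mixture with random component covariance $\Sigma$,

$$v-2\operatorname{tr}S^2=\operatorname{Var}(\operatorname{tr}\Sigma)+2E\operatorname{tr}(\Sigma-S)^2 .$$

This is nonnegative, and it is zero only when $\Sigma$ is constant. Thus each $P'_j$ is a single Gaussian. The conclusions follow from (B.5) and Lemma 1, applied at $t=0$ and at $t>0$. □

PROOF OF THEOREM 3. Move both distributions so that $\mu=\mu'=0$ and both covariances are diagonal with decreasing entries. Write $\Sigma=\operatorname{diag}(s_1>\dots>s_d)$, and put

$$\nu=(1-\eta)Q,\qquad T=C_{N(0,\Sigma)},\qquad V=C_\nu .$$

Then $\tau_k(P)=\operatorname{tr}(\eta T+V)^k$. Primes refer to $P'$.

*Step 1: splitting by monodromy.* Integrating along a chain of $a\ge0$ Gaussian variables gives

$$\langle K_x,T^aK_y\rangle=p_a(t)^{-1/2}e^{-\chi_a(x,y;t)},\qquad p_a(t)=\prod_{\alpha=1}^d\prod_{j=1}^a\Big(1+ts_\alpha\Big(2-2\cos\frac{j\pi}{a+1}\Big)\Big).$$

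Here $\chi_a$ is a quadratic form in $(x,y)$ whose coefficients are rational in $t$. Since $\nu$ has compact support,

$$(\mathrm B.6)\qquad \operatorname{tr}(T^{a_1}V\cdots T^{a_r}V)=(p_{a_1}\cdots p_{a_r})^{-1/2}f(t),$$

with $f$ holomorphic and single valued off a finite subset of $\mathbb C$.

Define the *branch set* of a term $p^{-1/2}f$ to be the set of zeros of $p$ of odd order. Continuation around a point changes the sign of the term exactly when that point is in its branch set. So if a finite sum of such terms vanishes on an interval, the subsum for each branch set vanishes.

For $k=2$, the terms $\eta^2\operatorname{tr}T^2$, $2\eta\operatorname{tr}TV$ and $\operatorname{tr}V^2$ have branch sets $\mathcal B=\{-1/(4s_\alpha)\}_\alpha$, $2\mathcal B$ and $\varnothing$. All terms are positive for $t>0$, so the same sets must occur for $P'$. Comparing the points nearest the origin gives $\mathcal B'=\mathcal B$, and hence $\Sigma'=\Sigma$. Equality of the first terms then gives $\eta'=\eta$. In particular, $\eta^k\operatorname{tr}T^k$ cancels from every trace identity.

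For $a\ge1$, the zero of $p_a$ nearest the origin is simple, and it moves strictly toward the origin as $a$ increases. The branch set of (B.6) therefore determines which positive integers occur an odd number of times among the $a_i$.

Now let $a_1,\dots,a_r$ be distinct and positive, and let $k=\sum(a_i+1)$. A term of $\tau_k$ with the same branch set must contain each of these exponents, and its length leaves room for no others. Hence

$$(\mathrm B.7)\qquad \sum_{\sigma}\operatorname{tr}(T^{a_{\sigma(1)}}V\cdots T^{a_{\sigma(r)}}V),$$

summed over all permutations $\sigma$, is unchanged when $V$ is replaced by $V'$.

*Step 2: passing to matrix entries.* The functions $d\log\rho_\alpha/dt=1/(t\sqrt{1+4ts_\alpha})$ have different branch points, so they are linearly independent. We may therefore fix $t$ in the given range so that all the $\lambda_{\mathbf m}$ in (2.2) are distinct.

Let $e_{\mathbf m}\propto\phi_{\mathbf m}$ be the orthonormal eigenbasis of $T$, and put $V_{\mathbf m\mathbf n}=\int e_{\mathbf m}e_{\mathbf n}\,d\nu$. Expand (B.7) in this basis and apply Lemma 1 successively in $a_r,\dots,a_1$. For all $\mathbf m_1,\dots,\mathbf m_r$, we find that

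$$(\mathrm B.8)\qquad \sum_\sigma V_{\mathbf m_{\sigma(1)}\mathbf m_{\sigma(2)}}\cdots V_{\mathbf m_{\sigma(r)}\mathbf m_{\sigma(1)}}$$

is the same for $V$ and $V'$.

For $q\in\mathbb F_2^d$, define the parity component $\nu_q=2^{-d}\sum_\epsilon\epsilon^q\,\epsilon_*\nu$. The sum is over diagonal sign matrices, and $\epsilon^q=\prod_\alpha\epsilon_\alpha^{q_\alpha}$. The entry $V_{\mathbf m\mathbf n}$ depends only on the component with $q\equiv\mathbf m+\mathbf n \pmod 2$.

The functions $e_{\mathbf m}^2$ span a fixed Gaussian times the polynomials in $x_1^2,\dots,x_d^2$. So the case $r=1$ of (B.8) gives $\nu'_0=\nu_0$. In particular, $\nu'$ also gives no mass to the coordinate hyperplanes.

*Step 3: two facts about the entries.* Let $\xi$ be a compactly supported signed measure with $|\xi|$ vanishing on the coordinate hyperplanes. Fix parities $q,q'$, and consider the array $\int e_{\mathbf m}e_{\mathbf n}\,d\xi$ for $\mathbf m\equiv q$, $\mathbf n\equiv q'$.

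(a) *If the array vanishes, then $\xi_{q+q'}=0$.* The products $e_{\mathbf m}e_{\mathbf n}$ span a fixed Gaussian times $x^qx^{q'}$ times the polynomials in the $x_\alpha^2$. The measure $x^qx^{q'}\xi_{q+q'}$ is even in each coordinate, so it must be zero. The hyperplane condition lets us cancel the monomial.

(b) *If none of finitely many such arrays is zero, then their product is not identically zero, even when they share indices.* Here each array has two different index variables, and each variable has a fixed parity.

To see this, consider the even and odd solutions of $-u''+y^2u=(2\zeta+1)u$, normalized at $y=0$. They are entire in $\zeta$ and are $O(e^{C\sqrt{|\zeta|}})$ for bounded $y$. At $\zeta=m\in\mathbb N$, the solution with the parity of $m$ is a nonzero multiple of $h_m$. Up to nonzero normalizing factors, each array is therefore the restriction of an entire function with this growth.

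A product of nonzero entire functions is nonzero, and the product has the same kind of growth. By Jensen's formula, applied one variable at a time, it cannot vanish on a product of arithmetic progressions. This proves (b).

*Step 4: signs.* The case $r=2$ of (B.8) says $(V_{\mathbf m\mathbf n}-V'_{\mathbf m\mathbf n})(V_{\mathbf m\mathbf n}+V'_{\mathbf m\mathbf n})=0$. Apply (a) and (b) to $\xi=\nu\pm\nu'$. For every $q$ we obtain $\nu'_q=\varsigma(q)\nu_q$ with $\varsigma(q)=\pm1$. Let $\mathcal P=\{q:\nu_q\ne0\}$. Then $0\in\mathcal P$ and $\varsigma(0)=1$.

We claim that $\prod_i\varsigma(q_i)=1$ whenever $q_1,\dots,q_r\in\mathcal P$ sum to zero. We use a chordless-cycle argument familiar from the diagonal similarity of matrices (see Engel and Schneider [8]). Take a shortest counterexample. It has $r\ge3$. Put $b_i=q_1+\dots+q_i$, with indices modulo $r$.

If $b_i+b_j\in\mathcal P$ for distinct, cyclically nonadjacent $i,j$, the relation splits into two shorter relations. One of them is again a counterexample, which is impossible. So for $\mathbf m_i\equiv b_i$, all entries of $V$ and $V'$ between nonadjacent indices vanish.

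Consequently (B.8) equals $2r\prod_iV_{\mathbf m_{i-1}\mathbf m_i}$ for $V$, and the negative of this for $V'$. By (a) and (b), the $\mathbf m_i$ can be chosen to make the product nonzero. This contradiction proves the claim.

It follows that $\varsigma|_{\mathcal P}$ extends to a character of the span of $\mathcal P$, and then to a character $q\mapsto\epsilon^q$ of $\mathbb F_2^d$. Hence $\nu'=\sum_q\epsilon^q\nu_q=\epsilon_*\nu$. The sign matrix $\epsilon$ preserves $N(0,\Sigma)$, so it carries $P$ to $P'$. □
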